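# A note on finite-sample bounds for blinded continuous monitoring without normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blinded continuous monitoring ends recruitment as soon as the variance of the pooled outcomes indicates that the trial is large enough. For normal outcomes, Xu and Friede (2025) gave upper bounds for two moments of the final sample size and derived its first-order limits. We remove the normality assumption and replace the limits by two-sided finite-sample inequalities for the mean, the standard deviation and the distribution function. The bounds for the mean are explicit, and their additive constants 1/2 and 3/2 are optimal. The other bounds have absolute constants and need only four moments. For outcomes with bounded densities, the final sample size satisfies the usual central limit theorem if and only if four moments are finite, and does so at the optimal rate if and only if six are finite. For normal outcomes, the error bounds are uniform in the treatment effect.

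## 1. Introduction

Consider a two-arm trial whose outcomes arrive as independent and identically distributed pairs $(X_i,Y_i)$, with means $\mu_1,\mu_2$ and finite variances $\sigma_1^2,\sigma_2^2$. The joint law of a pair is otherwise arbitrary. We speak of the *normal model* when $X_i$ and $Y_i$ are independent and normal with a common variance $\sigma^2$. In that model, with $\sigma^2$ known, a one-sided level-$\alpha$ test with power $1-\beta$ at the difference $\delta_a$ needs $n_{req}=v\sigma^2$ patients per arm, where $v=2\{\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)\}^2/\delta_a^2$.

Let $\hat\sigma^2_{n,blind}$ be the sample variance, with divisor $2n-1$, of the first $2n$ outcomes pooled without their treatment labels. Given an initial sample size $n_1\ge2$, the rule of Friede and Miller (2012) stops at
$$N=\min\{n\ge n_1:\hat\sigma^2_{n,blind}\le n/v\}.\tag{1}$$
The sample size targeted by this rule is
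$$b=vs^2,\qquad s^2=\frac{\sigma_1^2+\sigma_2^2}{2}+\frac{(\mu_1-\mu_2)^2}{4},$$
and we assume $s>0$.

Xu and Friede (2025) studied (1) in the normal model. Their Theorem 1 states that $\mathbb E(N)\le b+n_1$ and $\mathbb E(N^2)\le(b+n_1)^2$. Their Theorem 2 gives $\mathbb P(N\le\varepsilon n_{req})=O(n_{req}^{-(n_1-1)})$ for $0<\varepsilon<1$. Their Theorems 3 and 4 give first-order limits and asymptotic normality, without rates, as $\sigma\to\infty$ and as $v\to\infty$. More recent work on blinded variance estimation (Maeda et al., 2026; Xu et al., 2026) addresses sample size re-estimation.

Unblinded rules of this kind go back to Anscombe (1953) and Robbins (1959). Chow and Robbins (1965) found their first-order behavior under finite variance, Simons (1968) bounded the mean from above by a reverse martingale argument, and Bhattacharya and Mallik (1973) proved asymptotic normality. Nonlinear renewal theory gives expansions of the mean (Woodroofe, 1977; Lai and Siegmund, 1979), the variance (Zhang, 1988) and the distribution function (Woodroofe and Keener, 1987). These are limit theorems for a fixed law under regularity conditions, and they do not bound the error at a given sample size. For straight boundaries, such bounds are due to Lorden (1970) and Englund (1980).

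In this paper, we obtain finite-sample bounds for (1), where the boundary is curved and the monitored process is not a random walk. The main contributions are an explicit lower bound for $\mathbb E(N)$, a two-sided bound for the standard deviation, a Berry–Esseen inequality without smoothness assumptions, and converses identifying the exact moment conditions. We know of no earlier results in this form, even for the unblinded rule. The upper moment bounds adapt classical arguments, which are credited where they are used.

Section 2 states the results, Section 3 compares them with published simulations, and Section 4 discusses their scope. The proofs are in the supplementary material.

## 2. Main results

Put $\bar\mu=(\mu_1+\mu_2)/2$ and
$$\zeta_i=\frac{(X_i-\bar\mu)^2+(Y_i-\bar\mu)^2}{2s^2},\qquad \kappa=\operatorname{Var}(\zeta_1),\qquad \omega=\frac{\operatorname{Var}(X_1+Y_1)}{4s^2},\qquad \tau=\sqrt{b\kappa}.$$
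Then $\mathbb E(\zeta_1)=1$ and $\omega\le1$, and $\kappa<\infty$ exactly when the outcomes have four moments. In the normal model, let $\rho=(\mu_1-\mu_2)^2/(4\sigma^2)$ and $w=1/(1+\rho)$. There $2\zeta_1/w$ has the noncentral $\chi^2_2(2\rho)$ law, so that
$$b=n_{req}(1+\rho),\qquad\kappa=w(2-w),\qquad\omega=w/2,\qquad\tau^2=(2-w)\,n_{req}.\tag{2}$$
For $0<q<1$, we denote the probability of stopping early by
$$p_q=\mathbb P(N\le qb+\tfrac12).$$
Unless stated otherwise, $C$ is an absolute constant whose value may change from line to line.

**Theorem 1.** *Let $v>0$ and $n_1\ge2$, and let the outcomes have any law with finite variances.*

*(i) With $\Delta=\mathbb E\{(n_1-\frac32-\frac{b}{n_1}\sum_{i\le n_1}\zeta_i)^+\}$,*
$$\mathbb E(N)\le b+\tfrac32+\Delta,\qquad \Delta\le(n_1-\tfrac32)\,\mathbb P(N=n_1).$$

*(ii) We have*
$$\mathbb E\{(N-1)(N-\tfrac32)\}\le b\,\mathbb E(N)+(n_1-1)(n_1-\tfrac32)\,\mathbb P(N=n_1).$$
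*Consequently $\mathbb E(N^2)\le(b+n_1)^2$ if $n_1\ge3$, and also if $n_1=2$ in the normal model.*

*(iii) If $\kappa<\infty$, then for every $q\in(0,1)$,*
$$\mathbb E(N)\ge b+\frac12-\frac{\kappa+\omega}{q^3}-\frac54\Big(b+\frac12\Big)p_q .$$

*(iv) Neither the leading constant $3/2$ in (i) nor the leading constant $1/2$ in (iii) can be improved, even in the normal model.*

Parts (i) and (ii) contain Theorem 1 of Xu and Friede (2025). The excess $n_1$ is reduced to $3/2$, apart from a term that arises only from stopping at the first look. Part (iii) bounds the mean from the other side. The next theorem controls the early stopping terms.

**Theorem 2.** *Let $\kappa<\infty$ and $0<q<1$.*

*(i) For every integer $k\ge2/(1-q)$,*
$$\mathbb P(k\le N\le qb+\tfrac12)\le\exp\Big\{-\frac{k(1-q)^2}{12(4+\kappa)}\Big\}.$$

*(ii) Let $X_1$ and $Y_1$ be independent with bounded densities $f_1,f_2$. As $v\to\infty$, both $v^{n_1-1/2}p_q$ and $v^{n_1-1/2}\,\mathbb P(N=n_1)$ converge to*
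$$\frac{\sqrt{2n_1}\,\{\pi n_1(2n_1-1)\}^{n_1-1/2}}{\Gamma(n_1+1/2)}\int (f_1f_2)^{n_1}.$$

*(iii) In the normal model, there are $C',c'>0$, depending only on $n_1$ and $q$, such that*
$$p_q\le C'e^{-c'\rho}(1+n_{req})^{-(n_1-1/2)}.$$

Since $n_{req}\le b$, part (iii) raises the exponent $n_1-1$ of Xu and Friede (2025) to $n_1-1/2$, and part (ii) shows that this exponent is exact. That the first look dominates early stopping is familiar from the unblinded normal case (Woodroofe, 1977). Part (i) also covers discrete outcomes: taking $k=n_1$ shows that a sufficiently large initial sample of order $(1+\kappa)\log b$ makes $b^2p_q$ small.

We turn to the fluctuations of $N$. Suppose $0<\kappa<\infty$, write $\eta_i=\zeta_i-1$, and define
$$m(t)=\mathbb E\{\eta_1^2\min(|\eta_1|,t)\},\qquad K=\sup_{x\in\mathbb R}\big|\mathbb P(N\le b+\tau x)-\Phi(x)\big|.$$
Let $d$ be the smallest positive solution of $\mathbb E\{|\eta_1|\min(|\eta_1|,d)\}=\kappa/2$. It does not depend on $v$. We always have $m(t)=o(t)$ as $t\to\infty$, and $m$ is bounded if the outcomes have six moments.

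**Theorem 3.** *Let $0<\kappa<\infty$ and $2\le n_1\le b/2$, and put $p=p_{1/2}$.*

*(i)*
$$\big|\sqrt{\operatorname{Var}(N)}-\tau\big|\le C\big\{1+\kappa+\sqrt{m(b)}+b\sqrt p\big\}.$$

*(ii) For every $n\ge n_1$,*
$$0\le\mathbb P(N\le n)-\mathbb P(\hat\sigma^2_{n,blind}\le n/v)\le p+\frac{C(1+d)}{\tau}.$$

*(iii)*
$$|K-p|\le \frac{C\{1+m(\tau)/\kappa\}}{\tau}.$$
*Moreover, $K\ge0.12/\tau$ whenever $\tau\ge1$.*

Part (ii) compares monitoring at every look up to $n$ with a single look at $n$. Apart from early stopping, the two differ by $O(b^{-1/2})$ under four moments, however slowly the normal limit is approached. Part (iii) is a Berry–Esseen inequality. Because it is two-sided, it also shows that the term $p$ cannot be dropped. No density or non-lattice condition is required.

These inequalities are precise enough to determine the moment conditions exactly.

**Theorem 4.** *Let $X_1$ and $Y_1$ be independent with fixed bounded densities and finite variances. Fix $n_1\ge2$ and let $v\to\infty$.*

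*(i) $N/b\to1$ almost surely and in $L^2$.*

*(ii) $(N-b)/\sqrt b$ is bounded in probability if and only if $\mathbb E(X_1^4+Y_1^4)<\infty$. In that case $K\to0$, $\operatorname{Var}(N)/\tau^2\to1$, and all limit points of $\mathbb E(N)-b$ lie in $[\frac12-\kappa-\omega,\ \frac52-\kappa]$.*

*(iii) Suppose the fourth moments are finite. Then $K=O(v^{-1/2})$ if and only if $\mathbb E(X_1^6+Y_1^6)<\infty$. For $0<r<1$, we have $K=O(v^{-r/2})$ if and only if $\mathbb P(|X_1|+|Y_1|>t)=O(t^{-4-2r})$.*

By part (ii), outcomes with large kurtosis make the trial stop about $\kappa$ patients per arm short of $b$ on average. The linear dependence on $\kappa$ in Theorem 1 (iii) is therefore necessary.

**Theorem 5.** *In the normal model, for all $\mu_1,\mu_2,\sigma,v$ and all $2\le n_1\le b/2$,*
$$|\mathbb E(N)-b|\le C,\qquad K\le\frac{C}{\sqrt{n_{req}}},\qquad \big|\sqrt{\operatorname{Var}(N)}-\tau\big|\le\begin{cases}C,&n_1\ge3,\\ C(1+n_{req})^{1/4},&n_1=2.\end{cases}$$
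*For fixed $n_1$ and $n_{req}\to\infty$, we have $-1-o(1)\le\mathbb E(N)-b\le\frac32+o(1)$, uniformly in $\rho\ge0$.*

By (2), the moment limits and normal limits in Theorems 3 and 4 of Xu and Friede (2025) are special cases. Their regime $\sigma\to\infty$ keeps $b-n_{req}$ fixed and sends $w$ to 1, while their regime $v\to\infty$ keeps $w$ fixed. Theorem 5 also covers every other way of letting $n_{req}$ grow, including unbounded effect sizes. Its rate for $K$ is optimal by Theorem 3 (iii).

## 3. Simulation

We ran no new simulations. Table 1 sets our formulas beside values from Table 2 of Xu and Friede (2025), who used 10000 runs with $\sigma=1$, $\mu_2=0$ and $n_1=10$. We read their dispersion column as the standard deviation (SD) of $N$.

**Table 1.** Published simulation results and the quantities of Section 2.

| $\mu_1$ | $v$ | $b$ | $\frac12-\kappa-\omega$ | simulated mean $-\,b$ | $\tau$ | simulated SD |
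|---|---|---|---|---|---|---|
| 1 | 50 | 62.5 | −0.86 | −0.09 | 7.75 | 7.98 |
| 1 | 100 | 125 | −0.86 | −0.05 | 10.95 | 10.99 |
| 2 | 50 | 100 | −0.50 | 0.27 | 8.66 | 8.78 |
| 2 | 100 | 200 | −0.50 | 0.33 | 12.25 | 12.23 |
| 5 | 50 | 362.5 | 0.17 | 0.87 | 9.65 | 9.67 |
| 5 | 100 | 725 | 0.17 | 0.75 | 13.65 | 13.63 |

In each row, the simulated excess lies between the limiting lower bound $\frac12-\kappa-\omega$ and $\frac32$, and the standard deviation is within $0.25$ of $\tau$. The upper bounds printed in the tables of Xu and Friede (2025) equal $b+3/2$, although their theorem gives $b+10$ in this setting. Theorem 1 (i) justifies the printed values up to the term $\Delta$.

## 4. Concluding remarks

The mean and spread of the final sample size are governed by the pooled variance, the kurtosis parameter $\kappa$ and the probability of stopping early. Normality serves only to evaluate these quantities. Since the law of a pair is arbitrary, Theorems 1 and 3 allow unequal variances and matched pairs. They also cover simple randomization, if two consecutive patients are regarded as a pair.

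We have not evaluated the absolute constants in Theorems 3 and 5, so the bounds of Theorem 1 and Theorem 2 (i) are the ones available for numerical use. Our results concern the sample size and do not address the level of the final test.

## Supplementary material

Let $D_i=(X_i-Y_i)/(2s)$ and $U_i=(X_i+Y_i-2\bar\mu)/(2s)$. Then $\zeta_i=D_i^2+U_i^2$, $\mathbb E(U_i)=0$, $\mathbb E(U_i^2)=\omega\le1$ and $\mathbb E(U_i^4)\le1+\kappa$. Put
$$R_n=\sum_{i\le n}\zeta_i,\qquad T_n=R_n-n,\qquad A_n=\sum_{i\le n}U_i,\qquad B(n)=\frac{n(n-1/2)}{b}.$$
The normalized pooled sum of squares is
$$S_n=\frac{(2n-1)\hat\sigma^2_{n,blind}}{2s^2}=\min_{u\in\mathbb R}\sum_{i\le n}\{D_i^2+(U_i-u)^2\}=R_n-\frac{A_n^2}{n}.\tag{3}$$
Hence $S_n$ is nondecreasing, $0\le S_n\le R_n$, and $N=\min\{n\ge n_1:S_n\le B(n)\}$.

We begin with two lemmas. The first collects published results.

**Lemma 1.** *Let $\xi_i=\xi(X_i,Y_i)$ for a fixed function $\xi$, and let $W_n=\xi_1+\dots+\xi_n$, with $W_0=0$.*

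*(a) (Wald's identities, see Chow et al., 1965; Burkholder, 1973.) Let $\mathbb E\xi_1=0$ and let $\nu$ be an integrable stopping time for the pairs. Then $\mathbb EW_\nu=0$. If $\mathbb E\xi_1^2<\infty$, then $\mathbb EW_\nu^2=\mathbb E\xi_1^2\,\mathbb E\nu$ and*
$$\mathbb EW_\nu^4\le C\{(\mathbb E\xi_1^2)^2\,\mathbb E\nu^2+\mathbb E\xi_1^4\,\mathbb E\nu\}.$$

*(b) (Kingman, 1962.) If $\mathbb E\xi_1<0$ and $\mathbb E\xi_1^2<\infty$, then $\mathbb E\sup_{n\ge0}W_n\le\operatorname{Var}(\xi_1)/(2|\mathbb E\xi_1|)$.*

*(c) (Chen and Shao, 2001.) Let $\mathbb E\xi_1=0$, $\mathbb E\xi_1^2=1$ and $K_n^\circ=\sup_z|\mathbb P(W_n\le z\sqrt n)-\Phi(z)|$. Then $K_n^\circ\le C\,\mathbb E\{\xi_1^2\min(1,|\xi_1|/\sqrt n)\}$.*

*(d) (Ibragimov, 1966.) In the setting of (c), let $0<r\le1$. Then $K_n^\circ=O(n^{-r/2})$ if and only if $\mathbb E(\xi_1^2;|\xi_1|>t)=O(t^{-r})$ and, when $r=1$, also $\mathbb E(\xi_1^3;|\xi_1|\le t)=O(1)$.*

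*(e) (Esseen, 1968.) For $h>0$, $\ \sup_z\mathbb P(z\le W_n\le z+h)\le Ch\,[n\,\mathbb E\min\{(\xi_1-\xi_2)^2,h^2\}]^{-1/2}$.*

*(f) (Feige, 2006.) If $\xi_1\ge0$ and $\mathbb E\xi_1=1$, then $\mathbb P(W_n<n+1)\ge1/13$.*

The definition of $d$ gives $\kappa/2\le d\,\mathbb E|\eta_1|\le2d$ and $\mathbb E(\eta_1^2;|\eta_1|>d)\ge\kappa/2$. Therefore
$$\kappa\le4d,\qquad\min(d,\tau)\le2m(\tau)/\kappa.\tag{4}$$

**Lemma 2.** *If $0<\kappa<\infty$, then for all $k\ge1$, $z\in\mathbb R$ and $h\ge0$,*
$$\mathbb P\big(z\le T_k\le z+h+A_k^2/k\big)\le\frac{h+5+8d}{\sqrt{k\kappa}}.$$

**Proof of Lemma 2.** We use the randomized concentration argument of Chen and Shao (2007). Let $E$ be the event in question, and put $t_k=\sqrt{k\kappa}$, $J=h+A_k^2/k$ and $J_i=h+(A_k-U_i)^2/k$. Let $\psi_J(x)$ be the projection of $x-z-J/2$ onto $[-J/2-d,\,J/2+d]$. This function is nondecreasing, has slope 1 on $[z-d,z+J+d]$, and satisfies $|\psi_J-\psi_{J_i}|\le|J-J_i|/2$.

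Since $\eta_i$ is centered and independent of $(J_i,T_k-\eta_i)$,
$$\mathbb E\{T_k\psi_J(T_k)\}\ge\sum_{i\le k}\mathbb E\big[\eta_i\{\psi_J(T_k)-\psi_J(T_k-\eta_i)\}\big]-\frac12\sum_{i\le k}\mathbb E|\eta_i(J-J_i)|.$$
The first sum is at least $\mathbb E(Q;E)$, where $Q=\sum_{i\le k}|\eta_i|\min(|\eta_i|,d)$. The variable $Q$ has mean $t_k^2/2$ and standard deviation at most $dt_k$, so $\mathbb E(Q;E)\ge t_k^2\,\mathbb P(E)/2-dt_k$. The left side is at most $t_k(\|J\|_2/2+d)$. Hence
$$t_k^2\,\mathbb P(E)\le t_k(\|J\|_2+4d)+\sum_{i\le k}\mathbb E|\eta_i(J-J_i)|.$$
From $\mathbb EA_k^4\le3k^2+k(1+\kappa)$ we get $\|J\|_2\le h+\sqrt{4+\kappa}$. Since $k(J-J_i)=2U_i(A_k-U_i)+U_i^2$, the last sum is at most
$$2\sqrt{k\kappa}+\sqrt{\kappa(1+\kappa)}\le t_k(2+\sqrt{1+\kappa}).$$
Finally, $\sqrt{4+\kappa}+2+\sqrt{1+\kappa}\le5+\kappa\le5+4d$. $\square$

**Proof of Theorem 1.**

(i) The proof in Xu and Friede (2025) applies Wald's identity at $N-1$, which is not a stopping time. We use the reverse stopping idea of Simons (1968) instead.

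The set $\mathcal L=\{n\ge n_1:R_n>B(n)\}$ is almost surely finite by the strong law. Let $L$ be its maximum, with $L=n_1$ if it is empty. If $\mathcal L$ is nonempty, then $N\le L+1<bR_L/L+3/2$. If it is empty, then $N=L=n_1$. In both cases,
$$N\le bR_L/L+\tfrac32+(n_1-\tfrac32-bR_{n_1}/n_1)^+.$$
The event $\{L=n\}$ belongs to $\mathcal G_n=\sigma(R_n,R_{n+1},\dots)$, and $R_n/n=\mathbb E(\zeta_1\mid\mathcal G_n)$. Thus
$$\mathbb E(R_L/L)=\sum_n\mathbb E(\zeta_1;L=n)=1,$$
which gives the first inequality. The positive part above is at most $n_1-3/2$, and it vanishes unless $R_{n_1}\le B(n_1)$, which implies $N=n_1$. This gives the second.

(ii) We argue as in Robbins (1959). On $\{N>n_1\}$ we have $B(N-1)<S_{N-1}\le R_N$. Hence
$$(N-1)(N-\tfrac32)\le bR_N+(n_1-1)(n_1-\tfrac32)\mathbb I_{N=n_1},$$
and $\mathbb E(R_N)=\mathbb E(N)$ by Lemma 1 (a). Together with $\mathbb E(N)\le b+n_1$, this yields
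$$\mathbb E(N^2)\le b^2+(n_1+\tfrac52)b+n_1^2,\tag{5}$$
which is at most $(b+n_1)^2$ for $n_1\ge3$.

In the normal model,
$$\mathbb Ee^{-b\zeta_1}=(1+wb)^{-1}e^{-(1-w)b/(1+wb)}\le(1+b)^{-1}.$$
For $n_1=2$ it follows that $\Delta=\frac12\mathbb E\{(1-bR_2)^+\}\le\frac12(1+b)^{-2}$. Therefore $\mathbb E(N^2)\le(b+\frac52)(b+\frac32+\Delta)-1\le(b+2)^2$.

(iii) Put $c=b+1/2$, $y=c-N$, $x=-bT_N/c$ and $u=bA_N^2/N^2$. Multiplying $S_N\le B(N)$ by $b/N$ gives
$$y\le xc/N+u=x+xy/N+u.\tag{6}$$
We claim that
$$y\le x+\frac{T_N^2+A_N^2}{q^3c}+\frac54c\,\mathbb I_{N<qc}.\tag{7}$$
This is clear if $y\le x$, so let $y>x$. Note that $x^2\le T_N^2$. There are three cases.

- If $N<qc$, then (7) follows from $y\le c$ and $x+x^2/c\ge-c/4$.
- If $N\ge qc$ and $x\le0$, then $xy\le x^2$. By (6), $y\le x+T_N^2/(qc)+A_N^2/(q^2c)$.
- If $N\ge qc$ and $x>0$, then (6) and $x<y$ give $xy/N\le x^2c/N^2+yu/N$. Using (6) again,
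$$y\le x+\frac{x^2c}{N^2}+\frac{uc}{N}\le x+\frac{T_N^2}{q^2c}+\frac{A_N^2}{q^3c}.$$

This proves (7). Taking expectations with Lemma 1 (a), we obtain
$$c-\mathbb E(N)\le\frac{\kappa+\omega}{q^3}\,\frac{\mathbb E(N)}{c}+\frac54c\,p_q.$$
If $\mathbb E(N)\le c$, this implies (iii). Otherwise (iii) is trivial.

(iv) Fix $t\in(1/2,3/2)$ and an integer $j\ge n_1+2$. Choose $v,\mu_1,\mu_2$ with $v(\mu_1-\mu_2)^2/4=j-t$, and let $\sigma\to0$. Then $b\to j-t$, and $S_n\to n$ in probability for each $n$. Since $j-1<j-t+1/2<j$, we get $\mathbb P(N=j)\to1$. By (5), $N$ is bounded in $L^2$, so $\mathbb E(N)-b\to t$. Meanwhile $\Delta$, $\kappa$, $\omega$ and $p_q$ tend to 0. Now let $t$ approach either endpoint. $\square$

**Proof of Theorem 2.**

(i) Let $H_n$ be the U-statistic of the first $n$ pairs with kernel
$$h_{12}=\tfrac12\{D_1^2+D_2^2+(U_1-U_2)^2\}=\tfrac12(\zeta_1+\zeta_2)-U_1U_2.$$
The kernel is nonnegative, has mean 1, and has second moment $1+\kappa/2+\omega^2\le(4+\kappa)/2$. Hence $\mathbb Ee^{-th_{12}}\le\exp\{-t+t^2(4+\kappa)/4\}$ for $t\ge0$.

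By (3), $S_n\ge(n-1)H_n$. Put $x=(1-q)/2$. On the event in (i),
$$H_N\le\frac{qN}{N-1}\le q+\frac{q}{k-1}\le1-x.$$
Let $j=\lfloor k/2\rfloor\ge k/3$. The statistic $H_k$ is an average of means of $j$ independent copies of the kernel (Hoeffding, 1963), so $\mathbb Ee^{-tjH_k}\le(\mathbb Ee^{-th_{12}})^j$ by convexity. Since $(H_n)$ is a reverse martingale, Doob's inequality gives
$$\mathbb P\Big(\inf_{n\ge k}H_n\le1-x\Big)\le\exp\big[j\{-tx+t^2(4+\kappa)/4\}\big].$$
Take $t=2x/(4+\kappa)$.

(ii) Let $f_*$ bound both densities. Subtract $X_1$ from each of the other $2n-1$ outcomes. The vector of differences has a density bounded by $f_*^{2n-1}$. By continuity of translation in $L^1$, this density is continuous at the origin, where it equals $\int(f_1f_2)^n$.

The pooled sum of squares is a quadratic form in these differences with determinant $1/(2n)$. The event $\{S_n\le B(n)\}$ therefore corresponds to a centered ellipsoid of volume
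$$\frac{\sqrt{2n}\,\{\pi n(2n-1)/v\}^{n-1/2}}{\Gamma(n+1/2)}.$$
Taking $n=n_1$ gives the limit for $\mathbb P(N=n_1)$.

Stirling's lower bound for the gamma function also gives
$$\mathbb P(N=n)\le(2\pi ef_*^2n/v)^{n-1/2}.$$
Let $k=\lceil v/(4\pi ef_*^2)\rceil$. For $n_1<n<k$, the last bound is at most $(2\pi ef_*^2n/v)^{n_1+1/2}\,2^{-(n-n_1-1)}$, and these terms sum to $O(v^{-n_1-1/2})$. By (i), the range $k\le n\le qb+1/2$ has probability exponentially small in $v$.

(iii) Write $a=n_{req}$. Since $2S_n/w$ has the $\chi^2_{2n-1}(2n\rho)$ law,
$$\mathbb Ee^{-tS_n}=(1+wt)^{-(n-1/2)}\exp\Big\{-\frac{n(1-w)t}{1+wt}\Big\},\qquad t\ge0.\tag{8}$$
For $n_1\le n\le a/2$, use the Chernoff bound with $1+wt=a/n$, as Xu and Friede (2025) do, but retain the noncentrality factor:
$$\mathbb P\{S_n\le B(n)\}\le\Big(\frac nae^{1-n/a}\Big)^{n-1/2}e^{-n\rho/2}\le\Big(\frac{en}a\Big)^{n_1-1/2}\Big(\frac{\sqrt e}2\Big)^{n-n_1}e^{-\rho}.$$
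This range is empty unless $a\ge4$, so the sum over it has the required form.

The logarithm of (8) has derivative $-(n-w/2)$ at 0 and second derivative at most $2nw$ on $[0,\infty)$. The Chernoff bound with $t=(1-q)/(2w)$ thus gives, for $n\le qb+1/2$,
$$\mathbb P(N=n)\le\mathbb P(S_n\le qn)\le2\exp\{-(1-q)^2n(1+\rho)/4\}.$$
The sum of these bounds over $n>a/2$ is at most $C'e^{-c'\rho}e^{-c'a}$, which completes the proof. $\square$

**Proof of Theorem 3.** The assumptions imply $b\ge4$. By Theorem 1 (i) and (5), $\mathbb E(N)\le Cb$ and $\mathbb E(N^2)\le Cb^2$.

(i) Put $y=N-b$, $u=5/2+4A_N^2/b$ and $g(t)=\min(|t|,t^2/b)$. We first show that
$$|y-T_N|\le2u+6g(T_N)+2b\,\mathbb I_{N\le(b+1)/2}.\tag{9}$$
If $N\le(b+1)/2$, this follows from $|y|\le b$ and $|T_N|\le b+g(T_N)$.

Otherwise $N>n_1$, so
$$N(N-\tfrac52)/b\le B(N-1)<S_N\le B(N).$$
Multiplying by $b/N$ and using (3) gives $|y-bT_N/N|\le u$, and in particular $|y|\le2|T_N|+u$. It remains to bound $|bT_N/N-T_N|=|T_N||y|/N$, where $|y|/N\le1$. If $|T_N|\le u$, this is at most $u$. If $|T_N|>u$, then $|y|\le3|T_N|$, and it is at most $\min(|T_N|,6T_N^2/b)$. This proves (9).

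Lemma 1 (a), applied to the $U_i$, gives $\|u\|_2\le C(1+\kappa)$. Next write $T_n=T_n'+T_n''$, where $T'_n$ sums the centered versions of $\eta_i\mathbb I_{|\eta_i|\le b}$ and $T''_n$ sums those of $\eta_i\mathbb I_{|\eta_i|>b}$. Considering which of the two is larger in absolute value shows that
$$g(T_N)\le4(T_N')^2/b+2|T_N''|.$$
We have $\mathbb E(\eta_1^4;|\eta_1|\le b)\le b\,m(b)$ and $\mathbb E(\eta_1^2;|\eta_1|>b)\le m(b)/b$. Lemma 1 (a) therefore yields $\|g(T_N)\|_2\le C\{\kappa+\sqrt{m(b)}\}$. By (9),
$$\varepsilon:=\|N-b-T_N\|_2\le C\{1+\kappa+\sqrt{m(b)}+b\sqrt p\}.$$
The variable $T_N$ has mean 0 and variance $\kappa\,\mathbb E(N)$. Hence $|\mathbb E(N)-b|\le\varepsilon$, and
$$\big|\sqrt{\operatorname{Var}(N)}-\tau\big|\le\varepsilon+\big|\sqrt{\kappa\,\mathbb E(N)}-\sqrt{\kappa b}\big|\le\varepsilon+\sqrt{\kappa\varepsilon}\le2\varepsilon+\kappa.$$

(ii) For $n\ge n_1$ we have $\{R_n\le B(n)\}\subset\{S_n\le B(n)\}\subset\{N\le n\}$. It therefore suffices to prove
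$$0\le\mathbb P(N\le n)-\mathbb P\{R_n\le B(n)\}\le p+C(1+d)/\tau.\tag{10}$$
We may assume $\tau\ge1$ and $n>(b+1)/2$, since (10) is trivial otherwise.

Let $G$ be the event that $|T_k|/k\le0.1$ and $|A_k|/k\le0.1$ for all $k\ge b/2$. Doob's inequality for the reverse martingales $T_k/k$ and $A_k/k$, together with (4), gives
$$\mathbb P(G^c)\le C\sqrt{\kappa/b}+C/b=C\kappa/\tau+C\kappa/\tau^2\le Cd/\tau.$$
It remains to bound the probability of
$$G\cap\{(b+1)/2<N\le n\}\cap\{R_n>B(n)\}.$$
On this event, let $k\in[N,n]$ be the last index with $S_k\le B(k)$. If $k=n$, then $B(n)\le R_n\le B(n)+A_n^2/n$. By Lemma 2, this has probability at most $C(1+d)/\tau$.

Suppose $k<n$. On $G$ we have $S_k/k\ge0.89$, so $k>0.8b$ and $B(k+i)-B(k)\ge1.6i$ for $i\ge1$. Bounding the minimum in (3) by its value at $u=A_k/k$ gives
$$S_{k+i}-S_k\le\sum_{l=k+1}^{k+i}\{D_l^2+(U_l-A_k/k)^2\}\le\sum_{l=k+1}^{k+i}(1.1\zeta_l+0.11).$$
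Put $\xi_l=1.1\zeta_l-1.4$ and
$$I_{k,j}=\min_{1\le i\le j}(\xi_{k+1}+\dots+\xi_{k+i}).$$
Since $S_{k+i}>B(k+i)$ for $1\le i\le n-k$, we obtain $0\le B(k)-S_k<I_{k,n-k}$. In particular,
$$I_{k,n-k}>0,\qquad B(k)-I_{k,n-k}\le R_k\le B(k)+A_k^2/k.\tag{11}$$
For each fixed $k$, the variable $I_{k,n-k}$ is independent of the first $k$ pairs. Condition on it, apply Lemma 2 to (11), and sum over $b/2<k<n$. The total is at most
$$\frac C\tau\sum_{j\ge1}\big\{\mathbb E(I_{0,j}^+)+(1+d)\,\mathbb P(I_{0,j}>0)\big\}.\tag{12}$$

The two series are handled by classical fluctuation arguments. The walk $W_j=\xi_1+\dots+\xi_j$ has drift $-0.3$ and steps at least $-1.4$. Let $\nu=\min\{j\ge1:W_j\le0\}$. Wald's identity at $\min(\nu,t)$, followed by $t\to\infty$, gives $0.3\,\mathbb E\nu\le1.4$. Thus
$$\sum_{j\ge1}\mathbb P(I_{0,j}>0)=\mathbb E\nu-1\le4.$$
With $M_j=\max_{0\le i\le j}W_i$, reversing the first $j$ steps shows that $M_j-M_{j-1}$ has the law of $I_{0,j}^+$. By Lemma 1 (b),
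$$\sum_{j\ge1}\mathbb E(I_{0,j}^+)=\mathbb E\sup_{j\ge0}W_j\le3\kappa.$$
In view of (4), the expression (12) is at most $C(1+d)/\tau$. This proves (10).

(iii) For integers $n\in[b/2,2b]$, put
$$x_n=\frac{n-b}\tau,\qquad z_n=\frac{B(n)-n}{\sqrt{n\kappa}}=\sqrt{\frac nb}\Big(x_n-\frac1{2\tau}\Big).$$
Since $|\sqrt{n/b}-1|\le\kappa|x_n|/\tau$ and $\sqrt{n/b}\ge1/\sqrt2$, the mean value theorem gives $|\Phi(z_n)-\Phi(x_n)|\le C(1+\kappa)/\tau$. By (10) and (4),
$$\Big|\{\mathbb P(N\le n)-\Phi(x_n)\}-\{\mathbb P(T_n\le z_n\sqrt{n\kappa})-\Phi(z_n)\}\Big|\le p+\frac{C(1+d)}\tau.\tag{13}$$

Rounding $b+\tau x$ down to an integer changes $\Phi(x)$ by at most $1/\tau$. The smallest and largest integers in $[b/2,2b]$ are at distance at least $b/4$ from $b$, and $\Phi\{-b/(4\tau)\}\le C\tau/b=C\kappa/\tau$. Monotonicity of distribution functions therefore gives
$$K\le\max_{b/2\le n\le2b}|\mathbb P(N\le n)-\Phi(x_n)|+C(1+\kappa)/\tau.\tag{14}$$
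By Lemma 1 (c), the second expression in braces in (13) is at most $Cm(\tau)/(\kappa\tau)$ in absolute value. Hence
$$K\le p+C\{1+d+m(\tau)/\kappa\}/\tau.$$
Evaluating the two distribution functions at $(b+1)/2$ gives $K\ge p-C\kappa/\tau$. If $d\le\tau$, the first assertion now follows from (4). If $d>\tau$, then $m(\tau)/(\kappa\tau)\ge1/2$ by (4), and the assertion is trivial.

Finally, $\mathbb P(N\le t)$ is constant for $t\in[\lfloor b\rfloor,\lfloor b\rfloor+1)$. If $\tau\ge1$, then $\Phi\{(t-b)/\tau\}$ increases by at least $\Phi'(1)/\tau>0.24/\tau$ over this interval. Thus $K\ge0.12/\tau$. $\square$

**Proof of Theorem 4.**

(i) The almost sure limit follows as in Chow and Robbins (1965). Each $S_n$ is positive almost surely, so $N\to\infty$. Eventually $B(N-1)<S_N\le B(N)$, and $S_n/n\to1$, so $N/b\to1$. By (5), $\limsup\mathbb E(N^2)/b^2\le1$, which upgrades the convergence to $L^2$.

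(ii) Suppose $\kappa<\infty$. Since $\zeta_1$ has a continuous law, $\kappa>0$. Theorem 2 (ii) gives $p_q=O(b^{-3/2})$ for each $q$. As $m(t)=o(t)$, Theorem 3 yields $K\to0$ and $\operatorname{Var}(N)/\tau^2\to1$.

The lower bound on the limit points follows from Theorem 1 (iii), by letting first $v\to\infty$ and then $q\to1$. For the upper bound, Theorem 1 (ii) gives
$$\mathbb E(N)-b\le\frac52-\frac{\operatorname{Var}(N)-n_1^2}{\mathbb E(N)}\longrightarrow\frac52-\kappa.$$

Now suppose $\kappa=\infty$. Fix $x>0$ and put $n=\lfloor b-x\sqrt b\rfloor$. For large $b$ we have $B(n)\ge n-2x\sqrt n$, so Lemma 1 (f) gives
$$\mathbb P(N\le n)\ge\mathbb P\{R_n\le B(n)\}\ge\tfrac1{13}-\mathbb P(n-2x\sqrt n\le R_n\le n+1).$$
The last probability tends to 0 by Lemma 1 (e) with $h=3x\sqrt n$, because $\mathbb E(\zeta_1-\zeta_2)^2=\infty$. Since $x$ is arbitrary, $(N-b)/\sqrt b$ is not bounded in probability.

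(iii) Let $K_n^\circ$ be as in Lemma 1 (c), with $\xi_i=\eta_i/\sqrt\kappa$, and let $0<r\le1$. The right side of (13) is $O(b^{-1/2})$. If $K_n^\circ=O(n^{-r/2})$, then (13) and (14) give $K=O(b^{-r/2})$.

Conversely, suppose $K=O(b^{-r/2})$. Fix a large $n$ and vary $v$ so that $b$ runs through $[n/2,2n]$. The law of $T_n$ does not depend on $v$, while $B(n)-n$ takes every value in $[-n/2,n/2]$. By (13),
$$\sup_{|z|\sqrt{n\kappa}\le n/2}\big|\mathbb P(T_n\le z\sqrt{n\kappa})-\Phi(z)\big|=O(n^{-r/2}).$$
For all other $z$, the difference is $O(1/n)$ by Chebyshev's inequality. Hence $K_n^\circ=O(n^{-r/2})$.

It remains to apply Lemma 1 (d). Since $\eta_1\ge-1$, its conditions for $r=1$ are equivalent to $\mathbb E|\eta_1|^3<\infty$, that is, to finite sixth moments of the outcomes. For $r<1$, its condition is equivalent to $\mathbb P(\zeta_1>t)=O(t^{-2-r})$, which is the stated tail condition. $\square$

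**Proof of Theorem 5.** By (2), $\kappa\le1$, $\kappa+\omega\le3/2$ and $\tau^2\ge n_{req}$. The fourth cumulant of $\zeta_1$ is $6w^3(4-3w)\le24\kappa$. Hence $\mathbb E\eta_1^4\le27\kappa$, and for every $t$,
$$m(t)\le\mathbb E|\eta_1|^3\le(\kappa\,\mathbb E\eta_1^4)^{1/2}\le6\kappa.$$
Increasing $n_1$ cannot decrease $N$, so it cannot increase $p=p_{1/2}$. Apply Theorem 2 (iii) with initial sample sizes 2 and 3, and use $b=n_{req}(1+\rho)$. With absolute constants, we obtain
$$p\le C(1+n_{req})^{-3/2},\qquad bp\le C,\qquad b^2p\le\begin{cases}C,&n_1\ge3,\\ C(1+n_{req})^{1/2},&n_1=2.\end{cases}$$
Since $n_1\le b/2$, we also have $\Delta\le n_1p\le C$. The three inequalities now follow from Theorem 1 (i), Theorem 1 (iii) with $q=1/2$, and Theorem 3.

For fixed $n_1$ and $q$, Theorem 2 (iii) shows that $\Delta$ and $(b+\frac12)p_q$ tend to 0 as $n_{req}\to\infty$, uniformly in $\rho$. Theorem 1 then gives
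$$\frac12-\frac{3}{2q^3}-o(1)\le\mathbb E(N)-b\le\frac32+o(1).$$
Letting $q\to1$ proves the last assertion. $\square$
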